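# Inferring Unambiguous Linear Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera and Oncina showed that deterministic linear grammars are identifiable in the limit from polynomial time and data, and asked whether the same holds for deterministic one-turn pushdown automata. We answer this positively, and show that determinism can be dropped altogether. One deterministic algorithm learns all unambiguous linear grammars from polynomially many labelled strings of polynomial length. It learns, and returns, linear grammars whose derivations are counted modulo 2. The result is sharp with respect to ambiguity: polynomial identification is impossible once a string may have two derivations.

## 1 Introduction

A basic question of grammatical inference is which grammars can be recovered efficiently from labelled strings. Identification in the limit from polynomial time and data [1] asks for a polynomial-time learner that succeeds on every sample containing a certain polynomial-size *characteristic sample*. Deterministic finite automata can be learned in this sense [2, 3], whereas linear grammars cannot [1]. A survey of the model is given in [4]. The closest earlier results are the following:

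- Even linear grammars are identifiable [5]. So are the *deterministic linear* (DL) grammars of de la Higuera and Oncina [6], in which the leftmost symbol selects the rule. That paper leaves open the case of deterministic one-turn pushdown automata (*pda*), or linear LR(1) grammars, and the simultaneous inference of left and right deterministic grammars.
- The same authors gave a general sufficient condition and a further class [7]. Calera-Rubio and Oncina treated left/right deterministic grammars [8]. To our knowledge the question about one-turn *pda* has remained open.
- Distributional methods learn substitutable languages from positive examples [9]. Kuriyama [10] obtains polynomial data for linear languages that are substitutable relative to a fixed finite semigroup. Each such class omits some finite languages.
- Automata with weights in a field, and hence unambiguous finite automata, can be learned from queries by linear algebra [11].

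We prove that *parity linear grammars*, the linear case of the GF(2)-grammars of [12], are identifiable in the limit from polynomial time and data (Theorem 3). They include all unambiguous linear grammars. The learner sees only the labels of individual strings. Two obstacles have to be overcome:

- The strings do not show where the non-terminals are, and the left quotients of a linear language usually span a vector space of infinite dimension. We replace dimension by a *defect*, which counts generators under right concatenation and stays bounded.
- A generator may be a sum of exponentially many quotients, so its values cannot be read from a small sample. We therefore learn quotients first and compute generators from the grammars found for them.

Several ideas are borrowed. Linear dependence with coefficients that are languages is central to Sénizergues' work on deterministic *pda* [13]. Our division arguments are in the spirit of Cohn's theory of free algebras [14], and the defect is used like a predimension in Hrushovski's constructions [15]. The optimization rests on the algorithm of Ivanyos, Qiao and Subrahmanyam [16]. Answering a learner's requests from a teaching sample follows Goldman and Mathias [17].

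Section 2 introduces the grammars and the learning model. Section 3 constructs a small canonical grammar. Section 4 gives the learning algorithm and its limits, and Section 5 concludes.

## 2 Definitions

### 2.1 Languages, Series and Grammars

The alphabet $\Sigma$ is fixed and nonempty, $a,b$ denote symbols, and $\lambda$ is the empty string. Strings are ordered by length, then lexicographically.

A *series* over a field $K$ is a map $f:\Sigma^*\to K$. Series form a ring $\mathcal S$ under pointwise sum and concatenation product. Unless stated otherwise $K=\mathbb F_2$, so that a series is a language and the sum is symmetric difference. The *quotients* of $f$ are defined by $(u^{-1}f)(w)=f(uw)$ and $(fv^{-1})(w)=f(wv)$. Left and right quotients commute, and
$$f=f(\lambda)+\sum_a a\,(a^{-1}f)=f(\lambda)+\sum_b (fb^{-1})\,b .$$
We write $f_u$ for $u^{-1}f$. The series $f_{\le N}$ equals $f$ up to length $N$ and vanishes beyond. Operations on vectors of series act coordinatewise. For a subspace $T$, we write $T\Sigma$ for the span of all $xb$ with $x\in T$, and define $\Sigma T$ similarly.

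A context-free grammar is *linear* if each right-hand side has at most one non-terminal. It is *unambiguous* if no string has two derivation trees. Its size is the total length of its rules.

### 2.2 Parity Linear Grammars

**Definition 1 (Parity linear grammars).** A *parity linear grammar* is a linear grammar without cycles of unit rules. Its language consists of the strings with an odd number of derivations.

**Definition 2 (Matrix form).** A series $f$ is *$n$-linear*, for $n\ge1$, if $f=F\alpha$, where the row vector $F\in\mathcal S^n$ is the unique solution of
$$F=\beta+\sum_a aFL_a+\sum_b FbR_b. \tag{1}$$
Here $\alpha,\beta$ are vectors and $L_a,R_b$ are $n\times n$ matrices over $K$.

To put a grammar in this form, split its rules so that each produces at most one symbol and only $\lambda$-rules end a derivation. Then multiply the equations by $(I-V)^{-1}$, where $V$ is the nilpotent matrix of unit rules. The resulting $n$ is linear in the size of the grammar, and $f$ counts derivations in $K$. Conversely, (1) over $\mathbb F_2$ gives a parity linear grammar of size $O(n^2)$. From now on a "grammar for $f$" is one in matrix form. Note that $f$ is $n$-linear exactly when it lies in a subspace $E$ of dimension at most $n$ with $E\subseteq K+\Sigma E+E\Sigma$.

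**Lemma 1.** *Given grammars for an $n$-linear $f$ and an $n'$-linear $f'$, one can evaluate $f$ on a string, and construct grammars of the following dimensions, in polynomial time:*

1. *$n+n'$ for $f+f'$, $n+1$ for $af$ and $fa$, and $n(N+1)$ for $f_{\le N}$ ($N$ in unary);*
2. *$n(\ell+1)$ for $\sum_v(\iota M_v\tau)\,fv^{-1}$, where the $M_b$ are strictly upper triangular $\ell\times\ell$ matrices, $M_v$ is their product along $v$, and $\iota,\tau$ are vectors;*
3. *$n(|u|+2)$ for $fu^{-1}$ and for $u^{-1}f$.*

*Proof.* Evaluation is dynamic programming on the factors of the string. Item 1 is immediate, using one copy of $F$ per length for $f_{\le N}$.

For item 2 put $F^{(q)}=\sum_v(\iota M_v)_q\,Fv^{-1}$. By (1), up to a constant vector, $F^{(q)}$ equals
$$\sum_a aF^{(q)}L_a+\iota_q\sum_b FbR_b+\sum_b\sum_{p<q}(M_b)_{pq}F^{(p)}R_b .$$
Substitution in order of increasing $q$ gives a system of the form (1) for $F,F^{(1)},\dots,F^{(\ell)}$. The constants $F^{(q)}(\lambda)$ are read from the matrices $\sum_vF_j(v)M_v$. These are obtained by replacing each symbol $a$ by $M_a$ in (1) and iterating $\ell$ times.

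Item 3 is a special case of item 2 and of its mirror image. ∎

### 2.3 About Parity Linear Languages

Our *pda* accept by final state and may have $\lambda$-moves. We take one-turn machines in a syntactic form. The states are divided into two groups, every popping move enters the second group, and moves from the second group stay in it without increasing the stack. Any machine making at most one turn is put in this form by doubling its states. (A symbol pushed after the turn is never popped, so it may overwrite the top instead.)

**Theorem 1.**

1. *An unambiguous linear grammar without useless non-terminals is a parity linear grammar for the same language.*
2. *A deterministic one-turn pda can be converted in polynomial time into an unambiguous linear grammar.*
3. *Parity linear languages are closed under mirror image and symmetric difference. Some of them are not context-free.*

*Proof.* Item 1 is clear.

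For item 2, add a bottom marker and split moves so that the height changes by at most one. Let the state record whether a final state has been visited since the last input symbol. At the first such visit, allow a $\lambda$-move to a new state that empties the stack. Each accepted string now has exactly one computation ending with an empty stack, and other strings have none.

Remove the last pop. What remains goes from a configuration $(p,X)$ of height one to another one, $(q,Y)$. Such a computation decomposes uniquely as follows. First remove the height-preserving moves at its right end, one at a time. If anything remains, it ends with a pop. Then remove the height-preserving moves at its left end, and finally the first push together with the last pop. These two moves match because there is only one turn. Between them lies a computation of the same kind, one level higher. Two non-terminals for each $(p,X,q,Y)$, one for each end being treated, give a linear grammar whose derivations correspond bijectively to computations.

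The closure properties in item 3 follow from (1). Inside $\{a^ib^jc^k\}$, the conditions $i=j$, $j=k$ and $i=k$ each define an unambiguous linear language. The sum of these three languages and $a^*b^*c^*$ consists of the strings with $i,j,k$ pairwise distinct. This language is not context-free [18, Chapter 6]. ∎

The DL languages form a proper subclass of the languages of deterministic one-turn *pda* [6]. So all the classes of deterministic linear grammars compared in [6] are included, together with their mirror images.

### 2.4 Learning and Identifying

A *sample* is a pair $S=(S_+,S_-)$ of disjoint finite sets of strings. Its size $\|S\|$ is the sum of $|w|+1$ over its strings. It is a sample *of $L$* if $S_+\subseteq L$ and $S_-\cap L=\emptyset$.

**Definition 3 ([1]).** A class $\mathcal G$ of descriptions is *identifiable in the limit from polynomial time and data* if some algorithm has the following two properties.

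1. On any sample $S$ it returns, in time polynomial in $\|S\|$, a member of $\mathcal G$ consistent with $S$.
2. Each $G\in\mathcal G$ has a sample $CS$, of size polynomial in that of $G$, such that the output is equivalent to $G$ on every sample of its language that contains $CS$.

## 3 Parity Linear Languages have Bounded Rank and Canonical Form

Throughout this section $f$ is $n$-linear, given by (1), and $m=n+1$. We first express the left quotients of $f$ in terms of the non-terminals.

Write $z\in\mathcal S^m$ as $(y,x)$, with $y\in\mathcal S$ and $x$ a column in $\mathcal S^n$. Let $R=\sum_bR_bb$ and $R^*=\sum_{i\ge0}R^i$. Define
$$\varphi(z)=y+(F-\beta)x,\qquad \varepsilon(z)=\varphi(z)(\lambda)=y(\lambda),$$
$$D_az=\big(a^{-1}y+\beta(L_a+R_a)R^*x,\;L_aR^*x\big),$$
and put $z_\lambda=(\beta\alpha,\alpha)$ and $z_{ua}=D_az_u$. A subspace of $\mathcal S^m$ is *full* if it contains $K^m$ and is closed under right quotients.

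**Lemma 2.**

1. *$\varphi(z_u)=f_u$, and $\varphi(zr)=\varphi(z)r$ for $r\in\mathcal S$.*
2. *If $\varepsilon(z)=0$, then $D_a(zr)=(D_az)r$ for $r\in\mathcal S$.*
3. *Each $z_u$ lies in a full subspace $C_u$ of dimension at most $m(|u|+1)$.*

*Proof.* From (1), $a^{-1}F=FL_a+(a^{-1}F)R+\beta R_a$, so $a^{-1}F=(FL_a+\beta R_a)R^*$. As $F-\beta$ has no constant term, $\varphi(D_az)=a^{-1}\varphi(z)$. This gives item 1. Item 2 holds because $a^{-1}(yr)=(a^{-1}y)r$ when $y(\lambda)=0$.

For item 3 take $C_\lambda=K^m$ and $C_{ua}=K^m+D_aC_u$. Since $R^*b^{-1}=R^*R_b$, we have
$$(D_az)b^{-1}=D_a\big(zb^{-1}+(0,R_bx(\lambda))\big), \tag{2}$$
and fullness follows by induction. ∎

For a finite set $U$ of strings let $C(U)=K^m+\sum_{u\in U}C_u$, which is full. We write $U+w$ for $U\cup\{w\}$. The next proposition is the tool that lets us compare hypotheses.

**Proposition 1.** *Over any field, a nonzero $n$-linear series is nonzero on a string of length at most $(n+2)^3$. Over $\mathbb F_2$ one can find in polynomial time the least string in the language of a grammar, or report that there is none.*

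*Proof.* Call a subspace of $\mathcal S^m$ *divisible* if, whenever it contains $z$ with $z(\lambda)=0$, it contains every $zb^{-1}$. Let $\pi(U)\subseteq C(U)$ be the least divisible subspace containing the $z_u$, $u\in U$. Let $\kappa(U)=\dim\{z(\lambda):z\in\pi(U)\}\le m$.

Start with $U=\{\lambda\}$, and add strings $ua$ with $u\in U$ as long as this increases $\kappa$. The final $U$ has at most $m+1$ strings, of length at most $m$. Hence $\dim\pi(U)\le m(m+1)^2$.

Choose a matrix $Y$ with columns in $\pi(U)$ whose constant terms form a basis of the constant terms of $\pi(U)$. Let $M$ be the set of all $Yc$, with $c$ a column of series. If $Yc$ has no constant term then neither has $c$, so $M$ is divisible. For $u\in U$, the subspace $\pi'=\pi(U+ua)$ lies in $\operatorname{span}Y+\pi'\Sigma$. Iterating this inclusion, degree by degree, gives $\pi'\subseteq M$.

Suppose that $\varepsilon$ vanishes on $\pi(U)$. The subspace
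$$\pi_0=\{z\in\pi(U):D_az\in M\text{ for all }a\}$$
contains the $z_u$, $u\in U$. If $z\in\pi_0$ and $z(\lambda)=0$, Lemma 2(2) gives $D_az=\sum_bD_a(zb^{-1})\,b$. As $M$ is divisible, every $zb^{-1}$ is in $\pi_0$. Thus $\pi_0=\pi(U)$, and $D_a(Yc)=(D_aY)c\in M$ for all $c$. So every $z_w$ lies in $M$, where $\varepsilon$ vanishes, and $f=0$.

Suppose instead that $\varepsilon(z)\ne0$ for some $z\in\pi(U)$. The subspace $\pi(U)$ is obtained in at most $m(m+1)^2$ rounds of division, and $\varphi$ commutes with division. So $\varphi(z)$ is a linear combination of series $u^{-1}fv^{-1}$ with $|uv|\le m+m(m+1)^2\le(n+2)^3$. One of the values $f(uv)$ is nonzero.

It remains to compute. The subspace $C(U)$ has an explicit spanning family of polynomial size, obtained by applying the $D_a$ to unit vectors. Its right quotients are given by (2). Its constant terms are given by products of the $L_a$ and by values of $F$. This family is therefore a weighted automaton, and its linear relations are found in polynomial time by the standard method [19]. So we can compute $U$ and $\pi(U)$, and decide whether $f=0$. To find the least string, apply this test to truncations to get its length, and then to left quotients of the truncation to get its symbols. ∎

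We now introduce the measure that replaces dimension. Let $e$ be the first unit vector of $\mathcal S^m$, and let $e=1$ in $\mathcal S$. From here on, a **space** is a finite-dimensional subspace that contains $e$.

**Definition 4 (Defect).** For a space $T$ let
$$P(T)=T\cap(Ke+T\Sigma),\qquad \delta(T)=\dim T-\dim P(T).$$
A space $T'\supseteq T$ is *generated by* $T$ if $T'\subseteq T+T'\Sigma$, or equivalently $T'=T+P(T')$.

Thus $P(T)$ consists of the $x\in T$ with $x(\lambda)\in Ke$ and all $xb^{-1}\in T$. Call a linear map $\psi$ *admissible* if $\psi(e)\in Ke$ and $\psi(xb)-\psi(x)b\in Ke$ for all $x$ and $b$. The identity, $\varphi$, the $D_a$ and the left quotients on $\mathcal S$ are admissible.

**Lemma 3.** *Let $\psi$ be admissible, let $T,E$ be spaces, and let $T'=\{x\in T:\psi x\in E\}$. Then*
$$\delta(T')+\delta(E+\psi T)\le\delta(T)+\delta(E).$$
*If equality holds, then $P(E+\psi T)=P(E)+\psi P(T)$. With $\dim$ in place of $\delta$, equality always holds.*

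*Proof.* The map $(x,g)\mapsto\psi x-g$ sends $T\oplus E$ onto $E+\psi T$, with kernel isomorphic to $T'$. This proves the last claim.

The same map sends $P(T)\oplus P(E)$ into $P(E+\psi T)$. If $x\in P(T)$ and $\psi x\in P(E)$, then $\psi(xb^{-1})=(\psi x)b^{-1}\in E$, so $x\in P(T')$. Hence
$$\dim P(T)+\dim P(E)\le\dim P(T')+\dim P(E+\psi T),$$
and equality forces the restricted map to be onto. ∎

**Lemma 4.** *Let $T,C$ be spaces with $C\cap P(T+C)=P(C)$; this holds in particular when $C$ is full. Then $\delta(T\cap C)\le\delta(T)$. In case of equality, $T$ is generated by $T\cap C$.*

*Proof.* By hypothesis $C/P(C)$ embeds in $(T+C)/P(T+C)$, so $\delta(C)\le\delta(T+C)$. Lemma 3 gives the inequality. In case of equality the embedding is onto and $P(T+C)=P(T)+P(C)$. Then $T\subseteq C+P(T)$, whence $T=(T\cap C)+P(T)$. ∎

**Definition 5 (Rank).** The *rank* $\rho(U)$ of a finite set of strings is the least defect of a space containing all $z_u$, $u\in U$.

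**Lemma 5.**

1. *$\rho$ is the rank function of a matroid, and $\rho\le n$. There is a least space $T(U)$ attaining $\rho(U)$. It lies in $C(U)$ and increases with $U$.*
2. *If $\rho(I\cap U)=\rho(U)$, then $T(U)\cap C(I)$ has defect $\rho(U)$ and generates $T(U)$.*
3. *Let the spaces $T$ and $E$ contain $z_u$ and $f_u$, respectively, for all $u\in U$, and let $\delta(T)=\rho(U)$. Then $\delta(E+\varphi T)\le\delta(E)$. If $T=T(U)$ and equality holds, then $\varphi T\subseteq E$.*
4. *Some set $U_0$ of at most $m$ strings, of length at most $n$, satisfies $\rho(U_0\cup X)=\rho(U_0)$ for every finite $X$.*

*Proof.* 1. The function $\rho$ is monotone and $\rho(\emptyset)=0$. It is submodular by Lemma 3. Adding one vector to a space raises the defect by at most one. So $\rho$ is a matroid rank, and $\rho(U)\le\delta(C(U))=n$.

Let $T,T'$ attain $\rho(U),\rho(U')$, with $U\subseteq U'$. Since $\delta(T+T')\ge\delta(T')$, Lemma 3 shows that $T\cap T'$ attains $\rho(U)$. This gives the existence and the monotonicity of $T(U)$. Lemma 4 gives $T(U)\subseteq C(U)$.

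2\. The intersection has defect at least $\rho(I\cap U)=\delta(T(U))$. Apply Lemma 4.

3\. The space $T'=\{z\in T:\varphi z\in E\}$ has defect at least $\rho(U)$, so Lemma 3 gives the inequality. In case of equality $T'$ attains $\rho(U)$, and so contains $T(U)$.

4\. Start from $\{\lambda\}$ and add one-symbol extensions while the rank increases. The final set $U_0$ has the stated size, and $\rho(U_0\cup U_0\Sigma)=\rho(U_0)=:r$. We show by induction that $\rho(U_0+w)=r$ for every $w$, which suffices in a matroid.

Let $T=T(U_0+w)$ and $E=T(U_0\cup U_0\Sigma)$, both of defect $r$. The space $\{z\in T:D_az\in E\}$ contains the $z_u$ for $u\in U_0$, so its defect is at least $r$. By Lemma 3, $\delta(E+D_aT)\le r$, and this space contains $z_{wa}$. ∎

The rank depends on the unknown grammar. The following notion depends only on the series, and can be computed.

**Definition 6 (Hull).** Fix a positive integer $\Lambda$. The *cost* of a space $E\subseteq\mathcal S$ is $c(E)=\dim E+\Lambda\,\delta(E)$. The *hull* $\langle H\rangle$ of a space $H$ is the least space of minimum cost containing $H$. We write $H(U)$ for the span of $1$ and the $f_u$, $u\in U$, and put $B(U)=\langle H(U)\rangle$.

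The inequality of Lemma 3 also holds for $c$. So the minimizers are closed under intersection, and the hull exists. Comparison with $H$ gives $c(\langle H\rangle)\le(\Lambda+1)\dim H$ and $\delta(\langle H\rangle)\le\delta(H)$.

**Lemma 6.**

1. *If $w^{-1}H\subseteq H'$, then $w^{-1}\langle H\rangle\subseteq\langle H'\rangle$. In particular the hull is monotone.*
2. *If $E\supseteq\langle H\rangle$ and $\dim E/\langle H\rangle<\Lambda$, then $\delta(E)\ge\delta(\langle H\rangle)$.*

*Proof.* We have $c(\langle H'\rangle+w^{-1}\langle H\rangle)\ge c(\langle H'\rangle)$. By Lemma 3, the space $\{g\in\langle H\rangle:w^{-1}g\in\langle H'\rangle\}$ costs at most $c(\langle H\rangle)$. It contains $H$, so it is $\langle H\rangle$. In item 2, a smaller defect would give a smaller cost. ∎

Say that a series $g$ is *covered* by a space $B$ if $g\in E\subseteq B+E\Sigma$ for some space $E$ of dimension at most $\Lambda$. The next proposition plays the part of a Nerode theorem: only a few quotients can be new.

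**Proposition 2.** *Let $s=m(N+1)$ and $\Lambda>ms^2$. For any strings $u_1,\dots,u_{ms}$ of length at most $N$, some $f_{u_i}$ is covered by $B(\{u_1,\dots,u_{i-1}\})$.*

*Proof.* Put $V_i=\{u_1,\dots,u_i\}$ and $T_i=T(V_i)$, so that $\dim T_i\le ms^2<\Lambda$. Let $I$ consist of the $u_i$ with $\rho(V_i)>\rho(V_{i-1})$. Then $|I|\le n$, $\dim C(I)\le ms$, and $\rho(I\cap V_i)=\rho(V_i)$ for all $i$.

The $ms+1$ nested spaces $T_i\cap C(I)$ have dimensions between $1$ and $ms$. So $T_i\cap C(I)=T_{i-1}\cap C(I)$ for some $i$. By Lemma 5(2), $T_i\subseteq T_{i-1}+T_i\Sigma$. By Lemmas 5(3) and 6(2), $\varphi T_{i-1}\subseteq B(V_{i-1})$. Take $E=\varphi T_i$. ∎

We turn to computation. An *expression* is a straight-line program whose inputs are $1$ or left quotients $u^{-1}g$ of given series. Its operations are the sum and the right quotient by a symbol. Its size includes the lengths of the strings $u$. Taking the left quotient of an expression only changes its inputs. A *probe* of an expression returns the least string on which its value is nonzero, or reports that the value is zero.

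Probes suffice for linear algebra among expressions, by Gaussian elimination on least strings. Moreover, the contribution of each input to the value has the form of Lemma 1(2), with matrices counting paths in the program. So, from grammars for the given series, we obtain a polynomial-size grammar for the value, and can answer a probe in polynomial time by Proposition 1.

**Lemma 7.** *From expressions spanning $H$ one can compute, with probes, expressions for a basis of $\langle H\rangle$. The time is polynomial in their size and in $\Lambda$.*

*Proof.* We use the following result [16, Theorem 1.5 and Corollary 1.7]: given matrices $A_1,\dots,A_r$ over a finite field, a subspace $P$ maximizing $\dim P-\dim\sum_iA_iP$ can be found in deterministic polynomial time. Rectangular matrices are padded with zeros.

*Weights.* Let $\mathcal A_{ik}$ be finite families of linear maps from $V$ to $V'$, and let $p_i,q_k$ be positive integers in unary. We can also maximize
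$$\sum_ip_i\dim P_i-\sum_kq_k\dim\sum_i\mathcal A_{ik}P_i \tag{3}$$
over subspaces $P_i\subseteq V$, by a reduction known from quiver representations [20]. Take $p_i$ copies of $V$ of type $i$, and $q_k$ copies of $V'$ of type $k$. Use all maps that apply a member of $\mathcal A_{ik}$ from one copy of type $i$ to one copy of type $k$ and vanish elsewhere. Given a subspace $P$ of the domain, let $P_i$ be the sum of its projections on the copies of type $i$. Then $\bigoplus_iP_i^{\,p_i}$ contains $P$ and has the same total image, and its objective value is (3).

*Chains.* For spaces $Y\subseteq Y'$ let $P(Y|Y')=\{g\in Y:gb^{-1}\in Y'\text{ for all }b\}$ and $\delta(Y|Y')=\dim Y/P(Y|Y')$. For a chain $H\subseteq Y_0\subseteq\dots\subseteq Y_J$ let
$$c_J(Y)=\sum_{k\le J}\dim Y_k+\Lambda\sum_{k<J}\delta(Y_k|Y_{k+1}).$$
The operator $P(\cdot|\cdot)$ is monotone and preserves intersections, so $c_J$ is submodular under termwise sum and intersection. Also $\delta(Y|Y')$ is nondecreasing in $Y$. Put $\gamma=(\Lambda+1)\dim H$. Comparison with the constant chain $H$ shows that an optimal chain has $\dim Y_J\le(J+1)\gamma$.

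*Minimizing inside a known space $Q\supseteq H$.* Given subspaces $P_0,\dots,P_{J-1}$ of $P(Q)$, put
$$Y_k=H+\sum_{i\le k}P_i+\sum_{i<k}\sum_bP_ib^{-1}.$$
The quantity $\sum_k\dim Y_k+\Lambda\sum_{k<J}(\dim Y_k-\dim P_k)$ is at least $c_J(Y)$. If $Y'$ is a chain in $Q$ and $P_k=P(Y'_k|Y'_{k+1})$, it is at most $c_J(Y')$. So minimizing it gives a best chain in $Q$. This is an instance of (3) with $V=P(Q)$ and $V'=Q/H$.

*Lengthening the chain.* Let $Y$ be optimal for $J$ among all chains, and let $Q=Y_J+\sum_bY_Jb^{-1}$. Then $Q$ contains an optimal chain for $J+1$. Indeed, let $Y'$ be optimal for $J+1$, and consider
$$Y_0\cap Y'_0,\ \dots,\ Y_J\cap Y'_J,\ Q\cap Y'_{J+1}.$$
By submodularity and the optimality of $Y$, its first $J+1$ terms cost no more than those of $Y'$. Its last term is contained in $Y'_{J+1}$, and
$$\delta(Y_J\cap Y'_J\,|\,Q\cap Y'_{J+1})=\delta(Y_J\cap Y'_J\,|\,Y'_{J+1})\le\delta(Y'_J|Y'_{J+1}).$$
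Starting from $Y_0=H$, we can therefore compute an optimal chain $Y$ for $J=(\gamma+1)^2$ in polynomial time. All intermediate series share one straight-line program.

*Extracting the hull.* Let $B=\langle H\rangle$ and $Z_k=Y_k\cap B$. Submodularity with the constant chain $B$ gives $c_J(Z)\le Jc(B)+\gamma$. Suppose $B\not\subseteq Y_J$. Then $c(Z_k)\ge c(B)+1$ for all $k$, and $Z_k=Z_{k+1}$ for at least $J-\gamma$ indices. Hence
$$(J-\gamma)(c(B)+1)\le Jc(B)+\gamma.$$
This gives $J\le\gamma^2+2\gamma$, a contradiction. So $B\subseteq Y_J$.

Finally, $B$ is the unique minimizer of $(\gamma+1)c(E)+\dim E$ over $H\subseteq E\subseteq Y_J$. As above, this is an instance of (3), with one subspace $P\subseteq P(Y_J)$ and $E=H+P+\sum_bPb^{-1}$. ∎

Algorithm 1 builds a grammar from $n$ and probes of expressions in $f$. Every choice in it takes the least candidate. Its constants are
$$\theta=m(m+1)^2,\qquad \mu=\theta m|\Sigma|,\qquad t=\mu m^2+m^3+1 .$$

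**Algorithm 1** Computing the canonical grammar

1. Set $U=\{\lambda\}$ and $\Lambda=t^5$.
2. Compute $B=B(U)$ and $B'=B(U\cup U\Sigma)$.
   - If $c(B(U+ua))>c(B)+\theta$ for some $ua\in U\Sigma$, add $ua$ to $U$ and repeat step 2.
   - Otherwise, if $\delta(B')<\delta(B)$, increase $\Lambda$ by $\mu+1$ and repeat step 2.
3. Define $E_\lambda=B$, $E_{wa}=B'+a^{-1}E_w$, and $E(W)=\sum_{w\in W}E_w$. Set $W=\{\lambda\}$. While some $wa\in W\Sigma$ is such that $E(W+wa)$ is not generated by $E(W)$, add $wa$ to $W$.
4. Return a grammar whose non-terminals are a basis of $E(W\cup W\Sigma)$.

**Lemma 8.** *Step 2 is executed $O(m^2)$ times. At its end $U$ is prefix-closed, $|U|\le m$, $\delta(B')=\delta(B)$ and $\dim B'/B\le\mu$. Moreover $a^{-1}B\subseteq B'$ for all $a$.*

*Proof.* Suppose that $|U|\le m$ and $\rho(U+ua)=\rho(U)$. The space $T=T(U+ua)$ has dimension at most $\theta$, and $\delta(B+\varphi T)\le\delta(B)$ by Lemma 5(3). Thus $c(B(U+ua))\le c(B)+\theta$. So each addition increases $\rho(U)$, and there are at most $n$ of them.

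Suppose no addition is possible. Each $B(U+ua)$ contains $B$ and costs at most $c(B)+\theta$. Every space containing $B$ costs at least $c(B)$. By submodularity the sum of the $B(U+ua)$ costs at most $c(B)+\mu$, so
$$c(B')\le c(B)+\mu. \tag{4}$$

Suppose further that $\delta(B')<d=\delta(B)$, and let $c'$ be the cost after the increase of $\Lambda$. Any $E\supseteq H(U)$ with $\delta(E)\ge d$ satisfies
$$c'(E)\ge c(B)+(\mu+1)d>c(B')+(\mu+1)(d-1)\ge c'(B').$$
So the new hull of $H(U)$ has defect below $d$. As $d\le|U|\le m$, this happens at most $m$ times for each $U$.

At the end $\delta(B')\ge\delta(B)$. Since $B\subseteq B'$ and $\mu<\Lambda$, (4) gives equal defects and $\dim B'/B\le\mu$. The last claim is Lemma 6(1). ∎

**Lemma 9.** *Step 3 makes fewer than $t$ additions.*

*Proof.* Let $d=\delta(B)$. Call a space $E\supseteq B$ *small* if $\dim E/B<\Lambda$, and *tight* if moreover $\delta(E)=d$. By Lemma 6(2), small spaces have defect at least $d$. Lemma 3 then shows that a small sum of tight spaces is tight. Since $a^{-1}B\subseteq B'$, it also shows that if $E$ is tight and $B'+a^{-1}E$ is small, then the latter is tight.

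By induction $\dim E_w/B\le\mu|w|$ and $f_w\in E_w$. For $w\ne\lambda$, the space $E_w$ is the sum of the $v^{-1}B'$ over the proper suffixes $v$ of $w$, including $\lambda$. Also $E(W)$ is tight whenever $\mu\sum_{w\in W}|w|<\Lambda$.

Suppose that there are $t$ additions, giving $W_0\subset\dots\subset W_t$. Each $E(W_i)$ is tight, with $\dim E(W_i)/B\le\mu t^2$. Let $X$ consist of the strings $uv$ with $u\in U\cup U\Sigma$ and $v$ a proper suffix of a string of $W_t$. Then
$$\dim C(X)\le(m|\Sigma|+1)\,t^2\,m(m+t)\le2t^4 .$$
With $U_0$ from Lemma 5(4), put
$$T=T(U_0\cup X),\quad T_0=T\cap C(U_0),\quad Z=E(U_0)+\varphi T,\quad Z_0=E(U_0)+\varphi T_0 .$$
We have $\dim Z_0/B\le\mu m^2+m^3=t-1$. The space $Z+E(W_t)$ is small, because $t+2t^4+\mu t^2<t^5$.

By Lemma 5(2), $T$ and $T_0$ have defect $\rho(U_0)$, and $T_0$ generates $T$. So $Z_0$ generates $Z$. Both are tight, by Lemma 5(3) applied to the tight space $E(U_0)$. The map $Z_0/P(Z_0)\to Z/P(Z)$ is thus a surjection between vector spaces of dimension $d$. It is therefore injective:
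$$Z_0\cap P(Z)=P(Z_0). \tag{5}$$

Next we show $E(W_t)\subseteq Z$. For a suffix $v$ as above, the space $B''=\{g\in B':v^{-1}g\in Z\}$ contains $H(U\cup U\Sigma)$, by the choice of $X$. Since $Z+v^{-1}B'$ is small, Lemma 3 gives $\delta(B'')\le d$. So $c(B'')\le c(B')$, and $B''=B'$ as required.

The space $E(W_i)\cap Z_0$ is small, so its defect is at least $d=\delta(E(W_i))$. By (5) and Lemma 4 it generates $E(W_i)$. But $E(W_{i-1})$ does not generate $E(W_i)$. So the $t+1$ spaces $E(W_i)\cap Z_0$ increase strictly between $B$ and $Z_0$. This contradicts $\dim Z_0/B\le t-1$. ∎

**Theorem 2 (Canonical form).** *For an $n$-linear $f$, Algorithm 1 returns a grammar $G(f,n)$ for $f$. It depends only on $f$ and $n$, and has size polynomial in $n$. There is a polynomial $N(n)$ such that $G(f,n)$ can be computed in polynomial time from $n$, in unary, and any grammar that agrees with $f$ up to length $N(n)$.*

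*Proof.* Let $E=E(W)$ and $E^+=E(W\cup W\Sigma)$ at step 4. The stopping condition gives $E^+\subseteq E+E^+\Sigma$. Since $a^{-1}E\subseteq E^+$ for all $a$, we also have $E\subseteq K+\Sigma E^+$. Thus
$$f\in E^+\subseteq K+\Sigma E^++E^+\Sigma .$$
Explicitly, write each basis element as $g+p$ with $g\in E$ and $p\in P(E^+)$, and express the $a^{-1}g$ and $pb^{-1}$ in the basis. This yields (1).

By Lemmas 7–9, the number of steps and the sizes of all probed expressions are bounded by a polynomial $\ell(n)$. The answers to probes depend only on $f$. By Lemma 1 and Proposition 1, each probed value is zero or is nonzero on a string of length at most $N_1(n)$, for some polynomial $N_1$. Its truncation to that length depends only on $f$ up to length $N(n)=N_1(n)+\ell(n)$. So each probe can be answered by evaluating the expression on the given grammar, truncating to length $N_1(n)$, and applying Proposition 1. ∎

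## 4 Learning Parity Linear Grammars

By Theorem 2 it is enough to learn a truncation of the target $f$. The truncation may contain exponentially many strings, and we must find a small grammar for it from few labels.

The learner works in stages, and stage $k$ assumes that $f$ is $k$-linear. It uses
$$N=N(k),\quad n=k(N+1),\quad m=n+1,\quad s=m(N+1),\quad \Lambda=ms^2+1 .$$
Under this assumption $h=f_{\le N}$ is $n$-linear. For $|uv|\le N$, the series $h_{u,v}=u^{-1}hv^{-1}$ is then $n'$-linear, with $n'=n(N+2)^2$. We write Reduce for the algorithm of Theorem 2 with parameter $n'$. It prevents the grammars from growing during the recursion.

A stage consults the data through two kinds of *requests*:

- $\mathrm{label}(w)$ returns $f(w)$.
- $\mathrm{solve}(u,v;g_1,\dots,g_r)$ considers the equations $\sum_ic_ig_i(w)=f(uwv)$, one for each labelled string $uwv$ of length at most $N$. It fails if they have no solution. Otherwise it returns $\sum_ic_ig_i$ for the lexicographically least solution.

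We first assume *complete data*, meaning that every string is labelled. All series in Algorithm 2 are held as grammars.

**Algorithm 2** Stage $k$

```
H[0], ..., H[N] := empty lists
return the result of Theorem 2 on Left(λ), with parameter k

Left(u):
  if |u| > N then return 0
  B := a basis of the hull of the span of 1 and H[|u|]
  Z := empty list;  count[0], ..., count[N] := 0
  run Right(u, λ); if it does not abort then return its result
  g := Reduce( label(u) + Σ_a a·Left(ua) )
  append g to H[|u|];  return g

Right(u, v):                  (uses B, Z and count of Left(u))
  if |uv| > N then return 0
  D := all g x⁻¹ with g in B and x a nonempty prefix of v
  if solve(u, v; Z, D) returns g then
    return Reduce( g truncated to length N − |uv| )
  count[|v|] := count[|v|] + 1
  if count[|v|] > Λ then abort the whole call Right(u, λ)
  g := Reduce( label(uv) + Σ_b Right(u, bv)·b )
  append g and D to Z;  return g
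```

In Lemmas 10–12, $f$ is $k$-linear and the data are complete.

**Lemma 10.** *When they return, $\mathrm{Right}(u,v)$ returns $h_{u,v}$ and $\mathrm{Left}(u)$ returns $h_{u,\lambda}$.*

*Proof.* A successful request gives a series that agrees with $h_{u,v}$ up to length $N-|uv|$, and $h_{u,v}$ vanishes beyond that length. The other cases follow by induction from
$$h_{u,v}=f(uv)+\sum_bh_{u,bv}\,b,\qquad h_{u,\lambda}=f(u)+\sum_aa\,h_{ua,\lambda}.$$
In each case Reduce is applied to an $n'$-linear series, and so preserves it. ∎

**Lemma 11.** *If $h_{u,\lambda}$ is covered by the hull computed in $\mathrm{Left}(u)$, then $\mathrm{Right}(u,\lambda)$ does not abort.*

*Proof.* Write $B$ for this hull, and let $h_{u,\lambda}\in E\subseteq B+E\Sigma$ with $\dim E\le\Lambda$. Let $\Delta_v$ be the span of the list $D$ formed at $v$. We have $Eb^{-1}\subseteq Bb^{-1}+E$ and $\Delta_{bv}=Bb^{-1}+\Delta_vb^{-1}$. By induction, $h_{u,v}\in e_v+\Delta_v$ for some $e_v\in E$.

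Let $v_1,v_2,\dots$ be the strings of one fixed length at which the request fails, in the order of the calls. When $v_j$ is reached, the calls at $v_1,\dots,v_{j-1}$ have finished. So the span of $Z$ contains $e_{v_1},\dots,e_{v_{j-1}}$. If $e_{v_j}$ were a combination of these, then $h_{u,v_j}$ would lie in the span of $Z$ and $D$, and the request would succeed. Hence the $e_{v_j}$ are linearly independent in $E$, and no counter exceeds $\Lambda$. ∎

**Lemma 12.** *Stage $k$ returns $G(f,k)$ within $p(k)$ steps, for a fixed polynomial $p$, not counting the work of answering requests.*

*Proof.* Calls of Left at the same depth do not overlap. So when $\mathrm{Left}(u)$ starts, $H[|u|]$ consists of the $h_{u',\lambda}$ for all earlier strings $u'$ of length $|u|$ at which an abort occurred. By Lemma 11 and Proposition 2, applied to $h$, there are fewer than $ms$ aborts at each depth. Hence Left is called at most $1+|\Sigma|(N+1)ms$ times. The counters allow at most $1+|\Sigma|(N+1)\Lambda$ calls of Right for each of them.

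Every output of Reduce has size bounded by a fixed polynomial in $k$. Each hull is computed afresh, by Lemma 7, from fewer than $ms$ such outputs. Each member of $D$ is a quotient of a basis element by a string of length at most $N$. So every list has polynomial length and consists of grammars of polynomial size. The same therefore holds for every input of Reduce. Correctness follows from Lemma 10 and Theorem 2. ∎

**The learner.** On a sample $S$, run the stages $k=1,\dots,\|S\|$, answering requests from the labelled strings of $S$. Abandon a stage if it exceeds $p(k)$ steps, asks for a missing label, or attempts an undefined operation. Return the first output that is consistent with $S$. If there is none, return the right-linear grammar of the prefix tree of $S_+$.

**Definition 7 (Characteristic sample).** Let $f$ be $k_0$-linear. For each $k\le k_0$ consider the run of stage $k$ on complete data, cut off as above. The sample $CS$ consists of the following strings, with their correct labels:

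1. the argument of each label request;
2. for each request $\mathrm{solve}(u,v;g_1,\dots,g_r)$, at most $r+1$ strings $uwv$ of length at most $N$ whose vectors $(g_1(w),\dots,g_r(w),f(uwv))$ span those of all such strings;
3. for each run that returns a grammar not equivalent to $f$, the least string on which they differ;
4. one string of length $k_0$.

**Theorem 3.** *Parity linear grammars are identifiable in the limit from polynomial time and data. In particular, one polynomial-time algorithm identifies the language of every unambiguous linear grammar, from a characteristic sample of size polynomial in that grammar.*

*Proof.* A request is answered from $S$ in polynomial time, by Lemma 1 and Gaussian elimination. There are $\|S\|$ stages, each cut off after polynomially many steps. The output is always a parity linear grammar consistent with $S$. This is condition 1 of Definition 3.

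Let the target be $k_0$-linear, with $k_0$ linear in the size of its grammar. Items 1 and 2 of Definition 7 contribute polynomially many strings, each of length at most $N(k)$ for some $k\le k_0$. By Proposition 1, a string of item 3 has length at most $(p(k)+k_0+2)^3$. So $CS$ has polynomial size.

Let $S$ be a sample of $f$ containing $CS$, and let $k\le k_0$. For a solve request of the run on complete data, the equations supplied by $S$ are among those of the complete data, and they span them by item 2. The two solution sets are therefore equal. By induction on the requests, stage $k$ runs on $S$ exactly as on complete data.

By item 3, no incorrect output of these stages is consistent with $S$. By item 4, the learner reaches stage $k_0$ unless it has already returned a correct grammar. By Lemma 12, that stage is correct. The second assertion follows from Theorem 1(1). ∎

The grammar returned on supersets of $CS$ is the first correct output among the stages, so it depends only on the language. By Theorem 1(2), the same learner identifies the languages of deterministic one-turn *pda* and their mirror images.

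Definition 3, applied to such a subclass, also asks that the output belong to the subclass. For this last conversion, and only there, we use a coding device that the definition permits.

**Corollary 1.** *Let $|\Sigma|\ge2$. Deterministic one-turn pda are identifiable in the limit from polynomial time and data. So are linear LR(1) grammars, and so is the union of either class with its mirror image.*

*Proof.* Membership of a description in each class is decidable in polynomial time; for LR(1) grammars see [21]. Each description converts into a parity linear grammar in polynomial time, by Theorem 1. Each class contains prefix-tree descriptions of the finite languages.

Run the learner of Theorem 3 to obtain $G$. Read each string of the sample as the binary code of a description. Return the first description that belongs to the class and is equivalent to $G$, which is tested by Proposition 1. If there is none, return the prefix-tree description of $S_+$. The output is always consistent with the sample. For a characteristic sample, add to $CS$ the code of the target, correctly labelled. ∎

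Two limits apply to Theorem 3. The bound on ambiguity cannot be raised, and the learner cannot be required always to return unambiguous grammars. The first argument is that of [1].

**Proposition 3.** *Let $|\Sigma|\ge3$.*

1. *No learner, whatever its hypotheses, has polynomial characteristic samples for all ordinary linear grammars with at most two derivations per string.*
2. *No algorithm that returns an unambiguous linear grammar on every sample has characteristic samples, of any size, for all unambiguous linear languages.*

*Proof.* For an instance $(x_i,y_i)$ of Post's correspondence problem over $\{a,b\}$, let
$$L_x=\{a^{i_r}b\cdots a^{i_1}b\,\#\,x_{i_1}\cdots x_{i_r}:r\ge1\},$$
and define $L_y$ likewise. Deterministic one-turn *pda*, and hence unambiguous linear grammars, can be constructed for both languages and for their complements. The instance is solvable exactly when $L_x\cap L_y\ne\emptyset$.

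1\. The union of the two complements has a linear grammar with at most two derivations per string. Two distinct targets must disagree on a string in the union of their characteristic samples. Comparing with $\Sigma^*$, we would obtain a computable bound on the shortest string of $L_x\cap L_y$, and so decide the problem.

2\. Take $K=\mathbb Q$, and let $g$ be the sum of the characteristic series of $L_x$ and $L_y$. If the two languages are disjoint, their union is unambiguous linear, so $g$ counts the derivations of some output of the algorithm. If they meet, $g$ takes the value 2, so it counts the derivations of no output. Equality of these series is decidable by the length bound of Proposition 1. Running through all samples would therefore enumerate the unsolvable instances, which is impossible. ∎

## 5 Summary and Open Questions

Polynomial identification of linear languages does not need determinism. It holds for all parity linear grammars, and so for all unambiguous linear targets. It fails for ordinary linear grammars of ambiguity two. In particular, the question of [6] on deterministic one-turn *pda* has a positive answer, and left and right determinism are handled by the same algorithm.

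Several questions remain:

- The polynomials obtained here have very high degree, and we make no claim of practical efficiency. Much smaller characteristic samples may exist.
- Corollary 1 uses a coded description to return a deterministic machine. We do not know how to compute a small deterministic one-turn *pda* directly from a parity linear grammar for its language.
- A solve request concerns the strings with a prescribed prefix and suffix. Whether ordinary membership and equivalence queries suffice is open.
- We do not settle the case of deterministic *pda* with a fixed number of turns greater than one, also raised in [6].
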